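\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{rmk}{Remark}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\NEgap}{\textup{\texttt{NE-gap}}}
\allowdisplaybreaks

\title{Markov potential games without state observation:\\ decentralized learning, sample complexity, and the cost of memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Ren and Li showed that decentralized agents who all see the state of a well-mixing Markov potential game can learn an $\epsilon$-Nash equilibrium (NE) from $\tO(\epsilon^{-6})$ samples. They asked whether their approach extends to partial observability. We extend their theorem to agents who see only private noisy readings of the state, with arbitrarily coupled dynamics and with policies that map the current reading to an action. Under an observability condition alone, $n$ agents learn an $\epsilon$-NE from $\tilde O(n/\epsilon^3)$ samples, up to polynomial factors in the other parameters. With one-step observability and bounded distribution mismatch, $\tO(1/\epsilon^5)$ samples suffice, and for a bounded potential the dependence on $n$ is polylogarithmic. The agents have no communication, identities or shared randomness. We also show that observability cannot be dropped and that the policy class cannot be enlarged to all history-dependent policies. For that class, $2^{\Omega(n)}$ samples are necessary even in observable identical-reward games with eight states.
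\end{abstract}

\section{Introduction}
Markov potential games (MPGs) are one of the few classes of stochastic games (SGs) in which many agents can learn a Nash equilibrium (NE) without exploring their joint action space. Zhang, Ren and Li \cite[Theorem 5]{ZRL} proved such a guarantee for a fully decentralized algorithm. Consider $n$ agents with $A$ actions each, $S$ states, effective horizon $H=1/(1-\gamma)$, and a potential of range $\Delta_\Phi$. Their algorithm finds an $\epsilon$-NE from
\begin{equation}\label{eq:old}
\tO\left(\frac{n^2\,\Delta_\Phi\,\tau\,M^6S^4A^4H^{11}}{\sigma_S^2\,\epsilon^6}\right)
\end{equation}
samples. Here $M$ is a distribution mismatch coefficient, and every policy is assumed to reach every state at time $\tau$ with probability at least $\sigma_S$.

That theorem needs every agent to see the state exactly, and its authors leave partial observability as an open question. Both parts of their argument depend on the state. Their estimator counts state transitions. Their gradient domination lemma compares a policy with one that is greedy state by state, which an agent with a noisy sensor cannot implement. We therefore ask: 1) Can decentralized agents learn an NE from polynomially many samples when each has only its own sensor? 2) How does the cost grow with the number of agents? 3) Does the answer change if policies may use past readings?

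\medskip\noindent\textbf{Contributions.}
We keep the direct parameterization of \cite{ZRL}, with the agent's reading in place of the state, and we place no restriction on the transitions. Suppose that $\ell$ consecutive readings, each taking at most $Y$ values, identify the distribution of the state with condition number $\kappa$. Theorem~\ref{thm:main} finds an $\epsilon$-NE from
\[
\tO\big(n\,\Delta_\Phi\,\kappa^2S^2(YA)^\ell H^5/\epsilon^3\big)
\]
samples, with no mixing or mismatch assumption. Perfect sensors are the case $\ell=\kappa=1$ and $Y=S$, where this bound improves on \eqref{eq:old}. If $\ell=1$ and $M$ is finite, the theorem also gives a bound of order $\epsilon^{-5}$ in which $n$ appears only inside logarithms.

The main device is a test that lets several agents change their policies at once, by arbitrary amounts, without lowering the potential. Each agent estimates, from its own rewards, its Shapley share of the joint change, and withdraws if that share is small. A screening step based on Parseval's identity first reduces the candidates to a number that is polylogarithmic in $n$.

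The third question has a negative answer for learning (Theorem~\ref{thm:memory}). We construct identical-reward games with eight states, one-step mixing, and constant $\kappa$ and $M$, in which an NE among history-dependent policies requires $2^{\Omega(n)}$ samples at inverse-polynomial accuracy. This holds even for a centralized learner who knows the transitions. The construction uses sensor noise as a private key, which lets the agents run a long shift register through a single state bit. Proposition~\ref{prop:lock} shows that some observability condition is also needed.

\medskip\noindent\textbf{Comparison to other works on NE learning.}
With state observation, the exponent $6$ of \cite{ZRL,Leonardos} was lowered for gradient methods to $5$ in \cite{Ding} and to $4.5$ in \cite{Mao}. See \cite{Etesami} for fully online learning. Nash-CA \cite{Song} reaches exponent $3$ by having the agents best-respond in turn.

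Under partial observability, \cite{LSJ} learns equilibria of weakly revealing games with a centralized algorithm, and \cite{LiuZhang} uses information sharing. Both have costs exponential in $n$. The closest work is that of Jordan and Kamgarpour \cite{JK}, who learn an NE without communication from quasi-polynomially many samples. They assume filter stability and that each agent controls its own independent chain, and they allow history-dependent deviations. Neither their theorem nor ours contains the other. Theorem~\ref{thm:memory} shows that with coupled dynamics, observability and mixing do not make their solution concept learnable.

Several of our tools are borrowed. The averaged model is from \cite{ZRL}, and counting best-response steps against the potential is from \cite{Song}. The observability condition is a version of the revealing conditions of \cite{JKKL,LCSJ}. Our first evaluation routine adapts the value link functions of \cite{USLKS} and the elimination argument of \cite{OLIVE}. Our second adapts the minimax estimators of \cite{JiangHuang,FDVF,ZhangJiang}. If the agents had an agreed order, one could aim for a bound of order $n/\epsilon^3$ by combining \cite{Song} with \cite{USLKS}. The joint test removes the need for an order and, together with screening, gives the polylogarithmic dependence on $n$. It uses Owen's formula for the Shapley value \cite{Owen} and the geometric entry probabilities of radio network protocols \cite{BGI}.

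\section{Problem setting and preliminaries}
An SG has agents $1,\dots,n$, a finite state space $\cS$, finite action spaces $\cA_i$, transitions $P(s'|s,a)$, rewards $r_i(s,a)\in[0,1]$, a discount factor $\gamma\in[0,1)$ and an initial distribution $\rho$. At time $t$, agent $i$ receives a reading $y_{i,t}\sim G_i(\cdot|s_t)$ in a finite set $\cY_i$. Given $s_t$, the readings are independent of each other and of the past. Write
\[
S=|\cS|,\qquad A=\max_i|\cA_i|,\qquad Y=\max_i|\cY_i|,\qquad H=\frac1{1-\gamma}.
\]

A directly parameterized, or \emph{reactive}, policy is a table $\theta_i\in\cX_i:=\Delta(\cA_i)^{\cY_i}$, and $a_{i,t}\sim\theta_i(\cdot|y_{i,t})$. For a profile $\theta$, let $J_i(\theta)=\bE\sum_{t\ge0}\gamma^tr_i(s_t,a_t)\in[0,H]$ and $d_\theta(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s)$, where $s_0\sim\rho$.

\begin{defi}[$\epsilon$-Nash equilibrium]\label{def:ne}
Let $\NEgap(\theta)=\max_i\max_{x\in\cX_i}\big[J_i(x,\theta_{-i})-J_i(\theta)\big]$. A profile $\theta$ is an $\epsilon$-NE if $\NEgap(\theta)\le\epsilon$.
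\end{defi}

Because the readings are conditionally independent, $\theta$ acts on the states exactly as the product of the state-based policies $\pi_{\theta_i}(a|s)=\sum_yG_i(y|s)\theta_i(a|y)$. Hence, whenever the underlying SG is an MPG in the sense of \cite{ZRL} or \cite{Leonardos}, there is a function $\Phi$ with
\begin{equation}\label{eq:pot}
J_i(x,\theta_{-i})-J_i(\theta)=\Phi(x,\theta_{-i})-\Phi(\theta)\qquad\text{for all }i,\ \theta,\ x\in\cX_i.
\end{equation}
This is the only property of MPGs that we use. Let $\Delta_\Phi$ be an upper bound on $\max\Phi-\min\Phi$. One can always take $\Delta_\Phi=nH$, and for identical rewards one can take $\Delta_\Phi=H$.

Agent $i$'s \emph{window} at time $t$ is $F_t=(y_{i,t},a_{i,t},\dots,a_{i,t+\ell-2},y_{i,t+\ell-1})$. Let $W(s,F)=\Pr(F_0=F\,|\,s_0=s)$ when agent $i$ acts uniformly at random and the others follow $\theta_{-i}$.

\begin{assump}[$(\ell,\kappa)$-observability]\label{as:obs}
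For every $i$ and $\theta_{-i}$, there is a matrix $K$ with $WK=I$ and $\max_F\sum_s|K(F,s)|\le\kappa$.
\end{assump}

Necessarily $\kappa\ge1$. If the $S$-th singular value of $W$ is at least $\sigma>0$, the pseudoinverse gives $\kappa=\sqrt S/\sigma$. For $\ell=1$ we have $W(s,y)=G_i(y|s)$. For example, a sensor that replaces the state by a uniformly random one with probability $\beta$ has $\kappa=(1+\beta)/(1-\beta)$. Taking $\ell>1$ allows sensors with fewer readings than states. The agents know neither $W$ nor $K$.

The next assumption is used only for the bound that is polylogarithmic in $n$.

\begin{assump}[Bounded mismatch]\label{as:M}
$d_{\theta'}(s)\le Md_\theta(s)$ for all $s$, whenever $\theta$ and $\theta'$ differ in the policy of one agent.
\end{assump}

\noindent\textbf{The averaged model.}
Fix $i$ and $\theta_{-i}$. Averaging $P$ and $r_i$ over the other agents' actions gives transitions $\overline P(s'|s,a_i)$ and rewards $\overline r(s,a_i)$. Together with $G_i$, these form a partially observed Markov decision process for agent $i$. For $x\in\cX_i$, let $P^x$, $r^x$, $V^x$, $d_x$ and $J(x)$ denote the state transition matrix, reward vector, value vector, visitation distribution and total reward under $(x,\theta_{-i})$. Let $\cH$ be the set of functions from windows to $[-\kappa H,\kappa H]$. Such functions can replace the value function, which the agent cannot evaluate.

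\begin{lemma}[Proof in Appendix~\ref{app:prelim}]\label{lem:link}
For $x\in\cX_i$ and $h\in\cH$, let $e_{x,h}=r^x+\gamma P^xWh-Wh$. Then $\|e_{x,h}\|_\infty\le3\kappa H$ and
\[
J(x)=\rho^\top Wh+H\,d_x^\top e_{x,h}.
\]
Under Assumption~\ref{as:obs}, $h^x:=KV^x$ lies in $\cH$ and $e_{x,h^x}=0$.
\end{lemma}

\noindent\textbf{Joint policy changes.}
Suppose each agent $i$ has a current policy $\theta_i$ and a candidate $\theta_i'$. For a set $C$ of agents, let $\theta^C$ be the profile in which exactly the members of $C$ use their candidates. Let $C_u$ be the random set that contains each member of $C$ independently with probability $u$. For $i\in C$ define
\[
g_i^C(u)=\bE\big[J_i(\theta^{C_u\cup\{i\}})-J_i(\theta^{C_u\setminus\{i\}})\big],\qquad \Sh_i^C=\int_0^1g_i^C(u)\,du.
\]
These quantities involve only agent $i$'s rewards, yet they determine the change in the potential.

\begin{lemma}[Proof in Appendix~\ref{app:prelim}]\label{lem:shapley}
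Under \eqref{eq:pot}, each $g_i^C$ is $2H|C|$-Lipschitz, and
\[
\Phi(\theta^C)-\Phi(\theta)=\sum_{i\in C}\Sh_i^C,\qquad\qquad \sum_{i\in C}g_i^C(1/2)^2\le\Delta_\Phi^2.
\]
\end{lemma}

\section{Sample-based learning: algorithm and sample complexity}
Each agent sees only its own readings, actions and rewards. As in \cite{ZRL}, the agents share a clock and the hyperparameters. They all run the same program with private randomness, and the program does not use the agent's index. Play is divided into episodes of $L+\ell+1$ steps, each started from the unknown $\rho$. These restarts are more frequent than in \cite{ZRL}, which restarts once per outer iteration. One \emph{sample} is one time step.

The algorithm has two modes, which differ in how policies are evaluated. Mode (a) needs only Assumption~\ref{as:obs}. Mode (b) also needs $\ell=1$ and Assumption~\ref{as:M}.

Given $\epsilon$, $\delta$ and the number $T_G$ of iterations, let $R$ be the least positive integer with $6n^2T_GR^2e^{-R/8}\le\delta$. Reading $M$ as $1$ in mode (a), set
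\begin{gather*}
\zeta=\frac\epsilon{16},\qquad \eta=\frac\zeta R,\qquad L=\Big\lceil H\ln\frac{48MR\kappa H^2}{\zeta}\Big\rceil,\qquad D=\Big\lceil\frac{4AH^2}\epsilon\Big\rceil,\\
m=\min\Big\{n,\ \big\lceil64R\,(1+\lceil\log_2n\rceil)\,\Delta_\Phi^2/\epsilon^2\big\rceil\Big\}.
\end{gather*}
Let $B$ be the least positive integer with $B\ge32H^2\eta^{-2}(2+\ln 2B)$. Let $\Theta_i\subset\cX_i$ be the finite set of policies whose entries are all positive multiples of $1/D$. An agent plays its current policy whenever no other instruction applies.

\begin{algorithm}[h]
\caption{Decentralized learning from private readings (run by every agent $i$)}\label{alg}
\begin{algorithmic}
\STATE Choose any $\theta_i\in\Theta_i$.
\FOR{$k=0,\dots,T_G-1$}
\STATE Record $\theta_i^{(k)}=\theta_i$.
\STATE Step 1: estimate $J_i(\cdot,\theta_{-i})$, choose a candidate $\theta_i'$, and decide whether to apply for a change.
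\STATE Step 2: if applying, take part in the screening tests.
\STATE Step 3: if shortlisted, take part in the trials, and set $\theta_i\leftarrow\theta_i'$ on passing one.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Step 1: policy evaluation.}
We describe one routine for each mode, dropping the index $i$ from readings, actions and rewards.

\emph{Routine (a).} Let $Q$ be the least positive integer with $Q>S\log_2\big(1+(72\kappa H^2Q/\zeta)^2\big)$, and set
\[
\xi=\frac{\zeta}{24H\sqrt Q},\qquad T_J=\big\lceil36\kappa^2H^2(YA)^\ell\xi^{-2}\ln(32AQ)\big\rceil.
\]
The agent plays at most $Q$ batches of $T_J$ episodes. In batch $0$ it acts uniformly, and $\widehat\psi_0(h)$ is the average of $h(F_0)$. Batch $j\ge1$ uses a policy $x_j$. In each episode of that batch the agent privately draws $t\in\{0,\dots,L\}$ with $\Pr(t\ge t')=\gamma^{t'}$ for $0\le t'\le L$. It follows $x_j$ before time $t$ and acts uniformly from time $t$ on. Let $\widehat\psi_j(x,h)$ be the average of
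\begin{equation}\label{eq:Za}
|\cA_i|\,x(a_t|y_t)\big(r_t+\gamma h(F_{t+1})\big)-h(F_t).
\end{equation}
After batch $q$ the agent forms, for each $x\in\Theta_i$, the interval
\[
I_q(x)=\big\{\widehat\psi_0(h):\ h\in\cH,\ |\widehat\psi_j(x,h)|\le\xi\text{ for }1\le j\le q\big\}.
\]
If all these intervals have length at most $\zeta/2$, it returns as $\widehat J(x)$ the midpoint of $I_q(x)$, or $0$ if the interval is empty. Otherwise it takes as $x_{q+1}$ a policy with a longer interval. If it runs out of batches, it returns $0$.

\emph{Routine (b).} The agent plays $T_J'=\lceil512M^2\kappa^4H^4D^2Y\zeta^{-2}\ln(8A)\rceil$ episodes with its current policy. Let $\cW=\{w:\sum_a|w(y,a)|\le\kappa M\text{ for all }y\}$. For each episode define
\begin{equation}\label{eq:Zb}
\begin{split}
b_t&=\frac{x(a_t|y_t)}{\theta_i(a_t|y_t)}\big(r_t+\gamma h(y_{t+1})-h(y_t)\big),\\
Z(x,h,w)&=h(y_0)+b_0+\sum_{t=1}^L\gamma^t\,\frac{w(y_{t-1},a_{t-1})}{\theta_i(a_{t-1}|y_{t-1})}\,b_t.
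\end{split}
\end{equation}
With $\widehat Z$ the average over episodes, the routine returns $\widehat J(x)=\min_{h\in\cH}\max_{w\in\cW}\widehat Z(x,h,w)$.

Step 1 consists of $R$ cycles. In mode (a), a cycle has $8n$ blocks of $QT_J$ episodes, and each agent runs routine (a) in one block chosen uniformly at random. In mode (b), all agents run routine (b) at the same time, once per cycle. Let $\widehat J_i$ be the pointwise median of the agent's $R$ outputs. The candidate $\theta_i'$ is a maximizer of $\widehat J_i$ over $\Theta_i$. The agent \emph{applies} for a change if $\widehat J_i(\theta_i')-\widehat J_i(\theta_i)\ge5\epsilon/8$.

\medskip\noindent\textbf{Step 2: screening.}
A \emph{test} with levels $u_1,\dots,u_B\in(0,1)$ consists of $R$ batches of $B$ episodes. It is run by a set $C$ of participants, each of whom knows only that it belongs to $C$. In episode $l$ of a batch, participant $i$ privately draws $z_i\sim\mathrm{Bernoulli}(u_l)$. It plays $\theta_i'$ for the whole episode if $z_i=1$, and $\theta_i$ otherwise. It records
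\begin{equation}\label{eq:record}
\frac{z_i-u_l}{u_l(1-u_l)}\sum_{t=0}^L\gamma^tr_{i,t}.
\end{equation}
Its \emph{score} is the median of the $R$ batch averages. A \emph{screening test} has $u_l=1/2$ and estimates $g_i^C(1/2)$. A \emph{Shapley test} has $u_l=(l-1/2)/B$ and estimates $\Sh_i^C$.

For each $j=0,\dots,\lceil\log_2n\rceil$, Step 2 holds $R$ screening tests. Each applicant enters each of them independently with probability $2^{-j}$. An agent is \emph{shortlisted} for this iteration if any of its scores is at least $\epsilon/4$.

\medskip\noindent\textbf{Step 3: joint policy updates.}
There are $mR$ \emph{trials}, and each shortlisted agent enters each trial independently with probability $1/m$. A trial is a sequence of $R$ Shapley tests among the entrants who have not yet withdrawn. An entrant withdraws after test $q$ if its score is below
\[
\lambda_q=3\epsilon/8-2q\eta.
\]
Those who remain after test $R$ all set $\theta_i\leftarrow\theta_i'$. The next trial starts from the updated profile.

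\begin{theorem}[Sample complexity]\label{thm:main}
Suppose that \eqref{eq:pot} and Assumption~\ref{as:obs} hold. In mode (b), suppose also that $\ell=1$ and that Assumption~\ref{as:M} holds. Let $0<\epsilon\le\min\{H,\Delta_\Phi\}$, $\delta\in(0,1)$ and $T_G\ge1$. With probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
\[
\#\big\{0\le k<T_G:\ \NEgap(\theta^{(k)})>\epsilon\big\}\le 8\Delta_\Phi/\epsilon.
\]
In particular, for $T_G=\lceil24\Delta_\Phi/\epsilon\rceil$, at least two thirds of the iterates are then $\epsilon$-NEs, and the total number of samples is
\begin{align*}
&\tO\left(\frac{n\,\Delta_\Phi\,\kappa^2S^2(YA)^\ell H^5}{\epsilon^3}\right)&&\text{in mode (a),}\\
&\tO\left(\frac{\Delta_\Phi M^2\kappa^4YA^2H^9+\Delta_\Phi^3H^3}{\epsilon^5}\right)&&\text{in mode (b).}
\end{align*}
Here $\tO$ hides a factor $\ell$ and polylogarithmic factors in $n$, $T_G$, $1/\delta$, $1/\epsilon$ and the other parameters.
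\end{theorem}

\noindent\textbf{Proof sketch.}
Step 1 estimates all unilateral deviations to accuracy $\epsilon/16$. So some agent applies unless the profile is an $\epsilon$-NE, and every applicant would gain $\epsilon/2$ by changing alone. Some screening test has a single entrant, who is shortlisted. The square-sum bound in Lemma~\ref{lem:shapley} keeps the shortlist to at most $m$ agents, so each trial has at most $R$ entrants. Because the thresholds decrease, a trial ends either with no one left or with a set whose Shapley values are all at least $\epsilon/8$. Hence no trial lowers $\Phi$, and each iteration that starts from a profile with gap above $\epsilon$ raises $\Phi$ by at least $\epsilon/8$. The full proof is in Appendices~\ref{app:eval} and~\ref{app:main}.

\medskip\noindent\textbf{Comparison with fully observed gradient play.}
The guarantee in \cite{ZRL} is stated for the mean squared gap, and that form also follows. Run mode (a) at accuracy $\epsilon/2$ with $T_G=\lceil32\Delta_\Phi H^2/\epsilon^3\rceil$. Every gap is at most $H$, so
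\[
\frac1{T_G}\sum_{k<T_G}\NEgap(\theta^{(k)})^2\le\frac{\epsilon^2}4+\frac{16\Delta_\Phi H^2}{\epsilon T_G}\le\epsilon^2.
\]
With perfect sensors this costs $\tO(n\Delta_\Phi S^3AH^7/\epsilon^5)$ samples, which is still below \eqref{eq:old}.

Algorithm~\ref{alg} needs more computation than gradient play. Each agent solves linear programs for every $x\in\Theta_i$, which takes time exponential in $YA$, though not in $n$. Optimizing reactive policies is NP-hard in general \cite{VLB}.

\begin{rmk}\label{rmk:accurate}
Accurate sensors also protect against unrestricted deviations. Suppose $\cY_i=\cS$ and $G_i(s|s)\ge1-\beta$ for all $s$. At an $\epsilon$-NE, agent $i$ gains at most $\epsilon+\beta H^2$ from any deviation, even one that sees the entire history of true states. Indeed, the best such deviation is a stationary optimal policy of the averaged model. By \eqref{eq:tv} below, applying that policy to the reading in place of the state loses at most $\beta H^2$. This error does not grow with $n$.
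\end{rmk}

\section{Lower bounds: observability and memory}
We first show that Assumption~\ref{as:obs} cannot simply be deleted, even when the mismatch is bounded. The example is a variant of the combination lock of \cite{KAL}.

\begin{prop}[Proof in Appendix~\ref{app:lock}]\label{prop:lock}
For each integer $H\ge2$ there is a family of one-agent games with $\gamma=1-1/H$, $S=2H+2$, $A=2$, $Y=H+1$ and $M=2$ that has the following property. For any learner using $T$ samples, there is a game in the family on which it outputs a $\frac1{50}$-NE with probability at most $(T+1)2^{-H}$.
\end{prop}

We now turn to the policy class. A \emph{history-dependent} policy maps the agent's own past readings and actions, together with its current reading, to a distribution over actions. This is the class used in \cite{JK}. A \emph{history-dependent $\epsilon$-NE} is a profile of such policies from which no agent gains more than $\epsilon$ by switching to another such policy. With identical rewards one always exists, since the common value attains its maximum by compactness. With perfect sensors, Theorem~\ref{thm:main} and Remark~\ref{rmk:accurate} find one from polynomially many samples. A constant amount of sensor noise makes the cost exponential.

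\begin{theorem}[The cost of memory]\label{thm:memory}
There is an absolute constant $c>0$ such that, for each integer $H\ge2$, there is a family of identical-reward games with the following properties.
\begin{enumerate}
\item Each game has $n=3H-1$, $\gamma=1-1/H$, $S=Y=8$ and $A=4$. Every transition probability is at least $1/32$. Assumptions~\ref{as:obs} and~\ref{as:M} hold with $\ell=1$, $\kappa=16$ and $M=32$.
\item The games differ only in their rewards. Consider any centralized algorithm that knows $P$, $\rho$ and the sensors, and that adaptively queries the reward at no more than $2^{H-2}$ state-action pairs. On some game in the family, it outputs a history-dependent $cH^{-17}$-NE with probability at most $\exp(-2^{H-3})$.
\end{enumerate}
\end{theorem}

A sample reveals at most one reward entry, so $2^{\Omega(n)}$ samples are needed. These games satisfy the mixing assumption of \cite{ZRL} with $\tau=1$. On the same games and at the same accuracy, Algorithm~\ref{alg} finds an NE in the sense of Definition~\ref{def:ne} from $\mathrm{poly}(n)$ samples.

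\medskip\noindent\textbf{Proof sketch.}
A chain of $H$ relays is rewarded for passing a random state bit along, one relay per step. A guesser is rewarded for predicting an unknown function $f$ of the relays' actions. In equilibrium the relays display the last $H$ bits, so the guesser's policy must encode most of $f$. To reward the copying with a constant number of states, we store a weak random linear combination of the relays' actions in one state bit. Its coefficients come from the sensor noise of other agents, who are rewarded for repeating them one step later. To the relays this bit is pure noise, so they cannot detect and punish each other's deviations. The full proof is in Appendix~\ref{app:memory}.

\section{Conclusion and discussion}
Decentralized NE learning in MPGs does not require access to the state. Observable private sensors suffice for reactive policies, with exponent $3$ in $1/\epsilon$. Under one-step observability and bounded mismatch, exponent $5$ is possible with only polylogarithmic explicit dependence on $n$. For history-dependent policies the cost is exponential in $n$ under the same hypotheses.

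We do not claim that the exponents in Theorem~\ref{thm:main} are optimal. It remains open whether exponent $3$ and polylogarithmic dependence on $n$ can be achieved together under noisy readings. It would also be useful to find conditions under which the local optimization in Step 1 takes polynomial time.

\begin{thebibliography}{99}\small
\bibitem{ZRL} R. Zhang, Z. Ren and N. Li. Gradient play in stochastic games: stationary points, convergence, and sample complexity. arXiv:2106.00198.
\bibitem{Leonardos} S. Leonardos, W. Overman, I. Panageas and G. Piliouras. Global convergence of multi-agent policy gradient in Markov potential games. ICLR, 2022.
\bibitem{Ding} D. Ding, C.-Y. Wei, K. Zhang and M. Jovanovi\'c. Independent policy gradient for large-scale Markov potential games: sharper rates, function approximation, and game-agnostic convergence. ICML, 2022.
\bibitem{Mao} W. Mao, L. Yang, K. Zhang and T. Ba\c{s}ar. On improving model-free algorithms for decentralized multi-agent reinforcement learning. ICML, 2022.
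\bibitem{Etesami} S. R. Etesami. Fully online decentralized learning in Markov $\alpha$-potential games with high-probability Nash regret and last-iterate guarantees. arXiv:2612.40623.
\bibitem{Song} Z. Song, S. Mei and Y. Bai. When can we learn general-sum Markov games with a large number of players sample-efficiently? arXiv:2110.04184.
\bibitem{LSJ} Q. Liu, C. Szepesv\'ari and C. Jin. Sample-efficient reinforcement learning of partially observable Markov games. arXiv:2206.01315.
\bibitem{LiuZhang} X. Liu and K. Zhang. Partially observable multi-agent reinforcement learning with information sharing. arXiv:2308.08705.
\bibitem{JK} P. Jordan and M. Kamgarpour. Independent learning of Nash equilibria in partially observable Markov potential games with decoupled dynamics. arXiv:2605.06377.
\bibitem{JKKL} C. Jin, S. Kakade, A. Krishnamurthy and Q. Liu. Sample-efficient reinforcement learning of undercomplete POMDPs. NeurIPS, 2020.
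\bibitem{LCSJ} Q. Liu, A. Chung, C. Szepesv\'ari and C. Jin. When is partially observable reinforcement learning not scary? COLT, 2022.
\bibitem{USLKS} M. Uehara, A. Sekhari, J. D. Lee, N. Kallus and W. Sun. Provably efficient reinforcement learning in partially observable dynamical systems. NeurIPS, 2022.
\bibitem{OLIVE} N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford and R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. ICML, 2017.
\bibitem{JiangHuang} N. Jiang and J. Huang. Minimax value interval for off-policy evaluation and policy optimization. NeurIPS, 2020.
\bibitem{FDVF} M. Uehara, H. Kiyohara, A. Bennett, V. Chernozhukov, N. Jiang, N. Kallus, C. Shi and W. Sun. Future-dependent value-based off-policy evaluation in POMDPs. arXiv:2207.13081.
\bibitem{ZhangJiang} Y. Zhang and N. Jiang. On the curses of future and history in future-dependent value functions for off-policy evaluation. arXiv:2402.14703.
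\bibitem{Owen} G. Owen. Multilinear extensions of games. Management Science, 18, 1972.
\bibitem{BGI} R. Bar-Yehuda, O. Goldreich and A. Itai. On the time-complexity of broadcast in multi-hop radio networks: an exponential gap between determinism and randomization. J. Comput. Syst. Sci., 45, 1992.
\bibitem{VLB} N. Vlassis, M. Littman and D. Barber. On the computational complexity of stochastic controller optimization in POMDPs. ACM Trans. Comput. Theory, 4, 2012.
\bibitem{KAL} A. Krishnamurthy, A. Agarwal and J. Langford. PAC reinforcement learning with rich observations. NeurIPS, 2016.
\end{thebibliography}

\appendix

\section{Proof of Lemmas~\ref{lem:link} and~\ref{lem:shapley}}\label{app:prelim}
\begin{proof}[Proof of Lemma~\ref{lem:link}]
The matrix $W$ is stochastic, so $\|e_{x,h}\|_\infty\le1+2\kappa H\le3\kappa H$. The Bellman equation gives $V^x-Wh=(I-\gamma P^x)^{-1}e_{x,h}$. Multiply by $\rho^\top$ and use $\rho^\top(I-\gamma P^x)^{-1}=Hd_x^\top$ to obtain the identity. Finally, $\|KV^x\|_\infty\le\kappa H$ and $WKV^x=V^x$.
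\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shapley}]
For any set function $\varphi$,
\[
\frac{d}{du}\bE\,\varphi(C_u)=\sum_{j\in C}\bE\big[\varphi(C_u\cup\{j\})-\varphi(C_u\setminus\{j\})\big].
\]
The set function defining $g_i^C$ takes values in $[-H,H]$, which gives the Lipschitz bound. Now take $\varphi(C')=\Phi(\theta^{C'})$. By \eqref{eq:pot} the right side equals $\sum_jg_j^C(u)$, and integrating over $[0,1]$ gives the identity.

For the last claim, let $\omega_i=1$ if $i\in C_{1/2}$ and $\omega_i=-1$ otherwise. The $\omega_i$ are centered and orthonormal, and $\bE[\omega_i\varphi(C_{1/2})]=g_i^C(1/2)/2$. Hence $\sum_ig_i^C(1/2)^2/4\le\operatorname{Var}\varphi(C_{1/2})\le\Delta_\Phi^2/4$.
\end{proof}

We also record a rounding bound. By the performance difference lemma in the averaged model, whose $Q$-values lie in $[0,H]$, any two stationary state-based policies satisfy
\begin{equation}\label{eq:tv}
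|J(\pi)-J(\pi')|\le H^2\max_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_{\mathrm{TV}}.
\end{equation}
Given $x\in\cX_i$ and $y$, the positive integers $1+\lfloor(D-A)x(a|y)\rfloor$ sum to at most $D$. Increase them until they sum to $D$, and divide by $D$. This gives $x'\in\Theta_i$ with $x'\ge(1-A/D)x$ entrywise. By \eqref{eq:tv},
\begin{equation}\label{eq:grid}
\max_{x\in\Theta_i}J(x)\ge\max_{x\in\cX_i}J(x)-\epsilon/4.
\end{equation}

\section{Bounding the policy evaluation error}\label{app:eval}
\begin{lemma}\label{lem:eval}
Assume the hypotheses of Theorem~\ref{thm:main} for the mode in use. Suppose that $\theta_i\in\Theta_i$ and that the other agents play $\theta_{-i}$ throughout the routine. With probability at least $7/8$, the output satisfies $|\widehat J(x)-J(x)|\le\zeta$ for all $x\in\Theta_i$.
\end{lemma}

We use three facts. First, the choice of $L$ gives
\begin{equation}\label{eq:tail}
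\gamma^L\le e^{-L/H}\le\frac{\zeta}{48MR\kappa H^2}.
\end{equation}
Second, suppose $|X|\le\beta\Gamma$ and $\bE X^2\le\beta\Gamma^2$. By Bernstein's inequality, the average $\widehat X$ of $T$ independent copies of $X$ satisfies
\begin{equation}\label{eq:bern}
\Pr\big(|\widehat X-\bE X|>u\big)\le2\exp\Big(-\frac{Tu^2}{4\beta\Gamma^2}\Big)\qquad\text{for }0<u\le\Gamma.
\end{equation}
Third, a function on a product of polytopes that is affine in each argument attains its largest absolute value at a tuple of vertices.

\subsection{Routine (a)}
\emph{Concentration.} Let $\mu_x$ be the law of $s_t$ when the agent follows $x$ before the random time $t$. That time is a geometric time capped at $L$, so $\|\mu_x-d_x\|_1\le2\gamma^L$. The agent acts uniformly from time $t$ on, so the conditional mean of \eqref{eq:Za} given $s_t$ is $e_{x,h}(s_t)$. Given the earlier batches, $\widehat\psi_j(x,h)$ therefore has mean $\mu_{x_j}^\top e_{x,h}$. Likewise $\widehat\psi_0(h)$ has mean $\rho^\top Wh$.

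The weight $|\cA_i|x(a_t|y_t)$ is at most $A$ and has second moment at most $A$. So \eqref{eq:bern} applies to \eqref{eq:Za} and to $h(F_0)$, with $\beta=A$ and $\Gamma=3\kappa H$. There are at most $N_F=Y^\ell A^{\ell-1}$ windows, so $\cX_i\times\cH$ has at most $A^Y2^{N_F}\le(2A)^{N_F}$ vertices. By the choice of $T_J$, the probability that a given batch has error above $\xi$ for some $(x,h)$ is at most
\[
2(2A)^{N_F}(32AQ)^{-N_F}\le\frac1{8Q}.
\]
With probability at least $7/8$ no batch has such an error. Assume this from now on.

\emph{Correctness.} Since $e_{x,h^x}=0$, the function $h^x$ meets all the constraints defining $I_q(x)$. So $I_q(x)$ contains a point within $\xi$ of $\rho^\top Wh^x=J(x)$. If the routine stops because all intervals are short, its error is at most $\xi+\zeta/2\le\zeta$.

\emph{Termination.} Put $\lambda=\xi^2/(9\kappa^2H^2S)$ and $\Sigma_q=\lambda I+\sum_{j=1}^q\mu_{x_j}\mu_{x_j}^\top$. Let $q\le Q-1$, let $h$ meet the constraints of $I_q(x)$, and write $e=e_{x,h}$. Then $|\mu_{x_j}^\top e|\le2\xi$ for $j\le q$, so
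\[
e^\top\Sigma_qe\le\xi^2+4q\xi^2\le4Q\xi^2.
\]
Suppose $\mu_x^\top\Sigma_q^{-1}\mu_x\le1$. Cauchy--Schwarz gives $|\mu_x^\top e|\le2\sqrt Q\,\xi$. By Lemma~\ref{lem:link} and \eqref{eq:tail},
\[
|\widehat\psi_0(h)-J(x)|\le\xi+2H\sqrt Q\,\xi+6\kappa H^2\gamma^L\le\zeta/4,
\]
so $I_q(x)$ has length at most $\zeta/2$.

Every selected policy $x_{q+1}$ therefore has $\mu_{x_{q+1}}^\top\Sigma_q^{-1}\mu_{x_{q+1}}>1$, which gives $\det\Sigma_{q+1}>2\det\Sigma_q$. If the routine ran out of batches, it would have found such a policy for each of $q=0,\dots,Q-1$. Bounding the determinant by the trace would then give
\[
2^Q\le\frac{\det\Sigma_Q}{\lambda^S}\le\Big(1+\frac Q{\lambda S}\Big)^S=\big(1+(72\kappa H^2Q/\zeta)^2\big)^S,
\]
contrary to the definition of $Q$. \qed

\subsection{Routine (b)}
\emph{Expectations.} Given $s_t$ and everything before time $t$, the mean of $b_t$ in \eqref{eq:Zb} is $e_{x,h}(s_t)$. Hence
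\begin{equation}\label{eq:dr1}
\bE Z(x,h^x,w)=J(x)\qquad\text{for all }w\in\cW.
\end{equation}
Let $\omega(s)=d_x(s)/d_\theta(s)\le M$, with $0/0=0$, and define
\[
w^x(y,a)=\sum_sK(y,s)\,\omega(s)\,\pi_x(a|s).
\]
Then $w^x\in\cW$, and $\sum_yG_i(y|s)w^x(y,a)=\omega(s)\pi_x(a|s)$. The next state depends on the reading $y_{t-1}$ only through the action $a_{t-1}$. So for any $h\in\cH$ and $e=e_{x,h}$,
\[
\bE\left[\frac{w^x(y_{t-1},a_{t-1})}{\theta_i(a_{t-1}|y_{t-1})}\,b_t\ \middle|\ s_{t-1}=s\right]=\omega(s)\,(P^xe)(s).
\]
Multiply by $\gamma^t$, take expectations, and sum over all $t\ge1$. The result is $\gamma Hd_x^\top P^xe$. By \eqref{eq:tail}, the terms with $t>L$ contribute at most $3M\kappa H^2\gamma^{L+1}\le\zeta/2$ in absolute value. Since $\rho^\top+\gamma Hd_x^\top P^x=Hd_x^\top$, Lemma~\ref{lem:link} gives
\begin{equation}\label{eq:dr2}
|\bE Z(x,h,w^x)-J(x)|\le\zeta/2\qquad\text{for all }h\in\cH.
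\end{equation}

\emph{Concentration.} All entries of $\theta_i$ are at least $1/D$. So $|b_t|\le3\kappa HD$, and the conditional second moment of $b_t$ given the past is at most $9\kappa^2H^2D$. Similarly, the ratio $w/\theta_i$ is bounded by $\kappa MD$ and has second moment at most $\kappa^2M^2D$. Put $\Gamma=4M\kappa^2H^2$. The triangle and Minkowski inequalities give $|Z|\le D^2\Gamma$ and $\bE Z^2\le D^2\Gamma^2$.

The variable $Z$ is affine in each of $x$, $h$ and $w$, and $\cX_i\times\cH\times\cW$ has at most $(2A)^{2Y}$ vertices. By \eqref{eq:bern}, $\sup|\widehat Z-\bE Z|\le\zeta/2$ except with probability $2(2A)^{2Y}(8A)^{-2Y}\le1/8$. On that event, \eqref{eq:dr1} and \eqref{eq:dr2} give
\[
J(x)-\zeta\le\min_h\widehat Z(x,h,w^x)\le\widehat J(x)\le\max_w\widehat Z(x,h^x,w)\le J(x)+\zeta.
\]
This completes the proof of Lemma~\ref{lem:eval}. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
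\subsection{Lemmas on tests and trials}
Call a score \emph{accurate} if it is within $\eta$ of $g_i^C(1/2)$ in a screening test, or within $\eta$ of $\Sh_i^C$ in a Shapley test.

\begin{lemma}\label{lem:test}
Condition on the history before a test and on its participant set $C$. For a Shapley test, suppose $|C|\le R$. Then each participant's score is accurate with probability at least $1-e^{-R/8}$.
\end{lemma}
\begin{proof}
The mean of \eqref{eq:record} is the expected truncated return given $z_i=1$ minus that given $z_i=0$. By \eqref{eq:tail}, it is within $H\gamma^{L+1}\le\eta/4$ of $g_i^C(u_l)$. In a Shapley test, the Lipschitz bound of Lemma~\ref{lem:shapley} gives
\[
\Big|\frac1B\sum_lg_i^C(u_l)-\Sh_i^C\Big|\le\frac{HR}B\le\frac\eta4,
\]
where we used $B\ge64H^2/\eta^2$ and $R\eta\le H$. So a batch average has bias at most $\eta/2$.

The episodes are independent. For either kind of test, the variance of a batch average is at most
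\[
\frac{H^2}{B^2}\sum_{l=1}^B\frac1{u_l(1-u_l)}\le\frac{2H^2(2+\ln2B)}B\le\frac{\eta^2}{16}.
\]
By Chebyshev's inequality, each batch average is within $\eta$ of the target with probability at least $3/4$. By Hoeffding's inequality, more than half of the $R$ averages are within $\eta$, except with probability $e^{-R/8}$. In that case so is their median.
\end{proof}

\begin{lemma}[Sufficient ascent]\label{lem:trial}
Suppose that a trial has at most $R$ entrants and that all its scores are accurate. Then either nobody passes, or $\Phi$ increases by at least $\epsilon/8$. A sole entrant $i$ with $J_i(\theta_i',\theta_{-i})-J_i(\theta)\ge\epsilon/2$ passes.
\end{lemma}
\begin{proof}
If somebody withdraws after each of the $R$ tests, nobody passes. Otherwise, let $q$ be a test after which nobody withdraws, and let $C$ be its participant set. Then $\Sh_i^C\ge\lambda_q-\eta$ for all $i\in C$. Any later test with participant set $C$ has scores at least $\lambda_q-2\eta=\lambda_{q+1}$, which meets every later threshold. By induction nobody withdraws again, so exactly $C$ passes.

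Since $\lambda_q-\eta\ge\epsilon/4-\epsilon/16\ge\epsilon/8$, Lemma~\ref{lem:shapley} gives $\Phi(\theta^C)-\Phi(\theta)\ge|C|\epsilon/8$. For a sole entrant, $\Sh_i^{\{i\}}$ is its unilateral gain. Its scores are then at least $\epsilon/2-\eta$, which exceeds every threshold.
\end{proof}

\subsection{Proof of the theorem}
\emph{Failure events.} We list the ways in which one iteration can fail. Each has conditional probability at most $e^{-R/8}$ when no earlier failure has occurred.
\begin{enumerate}
\item For a given $i$, $\max_{x\in\Theta_i}|\widehat J_i(x)-J_i(x,\theta_{-i})|>\zeta$. In mode (a), another agent picks $i$'s block with probability less than $1/8$. By Lemma~\ref{lem:eval}, in either mode each cycle gives a uniformly $\zeta$-accurate output with probability at least $3/4$. The cycles are independent, so Hoeffding's inequality applies as in Lemma~\ref{lem:test}.
\item A given screening score is inaccurate. This is Lemma~\ref{lem:test}.
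\item There are $p\ge1$ applicants, but no screening test has exactly one entrant. Choose $j$ with $p\le2^j<2p$. Each of the $R$ tests at that level has exactly one entrant with probability $p2^{-j}(1-2^{-j})^{p-1}\ge1/(2e)>1/8$.
\end{enumerate}
When the scores are accurate, an agent shortlisted by a test has $g_i^C(1/2)\ge\epsilon/8$. By Lemma~\ref{lem:shapley}, that test shortlists at most $64\Delta_\Phi^2/\epsilon^2$ agents. So the shortlist has at most $m$ members.
\begin{enumerate}\setcounter{enumi}{3}
\item A given trial has more than $R$ entrants. This has probability at most $\binom mRm^{-R}\le1/R!\le e^{-R/8}$, since $R\ge2$.
\item A given score in a trial with at most $R$ entrants is inaccurate. This is Lemma~\ref{lem:test}.
\item The shortlist is nonempty, but no trial has exactly one entrant. Each trial has exactly one entrant with probability at least $1/(em)$, and there are $mR$ independent draws of entrants.
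\end{enumerate}
Using $1+\lceil\log_2n\rceil\le n$ and $m\le n$, the number of these events in one iteration is at most
\[
n+n^2R+1+nR+n^2R^2+1\le6n^2R^2.
\]
By the choice of $R$, with probability at least $1-\delta$ no failure occurs in any iteration. Assume this from now on.

\emph{Progress.} By Lemma~\ref{lem:trial}, $\Phi$ never decreases. An applicant's true unilateral gain at $\theta^{(k)}$ is at least $5\epsilon/8-2\zeta=\epsilon/2$. By \eqref{eq:grid}, an agent who does not apply can gain at most $5\epsilon/8+2\zeta+\epsilon/4=\epsilon$ within $\cX_i$.

Suppose $\NEgap(\theta^{(k)})>\epsilon$. Then somebody applies, and some screening test has a sole entrant. Its score is at least $\epsilon/2-\eta\ge\epsilon/4$, so the shortlist is nonempty. Some trial therefore has a sole entrant. If anyone passed an earlier trial of this iteration, $\Phi$ has already increased by $\epsilon/8$. If not, the profile is still $\theta^{(k)}$, and the sole entrant passes by Lemma~\ref{lem:trial}. In both cases the iteration increases $\Phi$ by at least $\epsilon/8$. There can be at most $8\Delta_\Phi/\epsilon$ such iterations.

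\emph{Sample count.} We have $R=\tO(1)$, $Q=\tO(S)$ and $B=\tO(H^2/\epsilon^2)$, and an episode has $\tO(H)$ steps. The number of episodes in Step 1 is
\[
8nRQT_J=\tO\Big(\frac{n\kappa^2S^2(YA)^\ell H^4}{\epsilon^2}\Big)\ \text{ in mode (a)},\qquad RT_J'=\tO\Big(\frac{M^2\kappa^4YA^2H^8}{\epsilon^4}\Big)\ \text{ in mode (b)}.
\]
Steps 2 and 3 use $(1+\lceil\log_2n\rceil)R^2B+mR^3B=\tO(mH^2/\epsilon^2)$ episodes. Use $m\le n$ in mode (a) and $m=\tO(\Delta_\Phi^2/\epsilon^2)$ in mode (b). Multiplying by the episode length and by $T_G$ gives the stated bounds. \qed

\section{Proof of Proposition~\ref{prop:lock}}\label{app:lock}
The games are indexed by a word $a^*=(a_0^*,\dots,a_{H-1}^*)\in\{0,1\}^H$. A state is $(l,b)\in\{0,\dots,H\}\times\{0,1\}$, and the reading is $l$. The position $l$ starts uniformly and advances by one modulo $H+1$ at each step. The initial bit is fair if $l\ne0$. Whenever $l=0$, the bit is freshly drawn and equals $1$ with probability $3/4$. From position $l<H$, the action $a_l^*$ preserves the bit, and the other action replaces it by a fair one. The reward is $1$ at $(H,1)$ and $0$ elsewhere.

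Under every policy, $l$ is uniform at each time and $\Pr(b=1|l)\in[1/2,3/4]$. So $M=2$ is valid. Moreover,
\[
J(\theta)=\frac H{2(H+1)}+\frac{\gamma^HH}{4(H+1)}\prod_{l<H}\theta(a_l^*|l).
\]
The coefficient of the product is at least $1/24$. In a $\frac1{50}$-NE the product therefore exceeds $1/2$, and a given $\theta$ achieves this for at most one word.

Run the learner in a reference model where every reward at position $H$ is a fresh fair bit. This run can be coupled with the run in game $a^*$ so that the two agree unless the learner plays $a^*$ over a complete pass. The reference run tries at most $T$ words, and its output suits at most one more. The success probability, averaged over $a^*$, is thus at most $(T+1)2^{-H}$. \qed

\section{Proof of Theorem~\ref{thm:memory}}\label{app:memory}
The notation in this appendix is independent of the hyperparameters of Algorithm~\ref{alg}.

\subsection{The construction}
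The games are indexed by functions $f:\{\pm1\}^H\to\{\pm1\}$. The state is $s=(u,v,z)\in\{\pm1\}^3$, and $\rho$ is uniform. There are $3H-1$ agents.
\begin{itemize}
\item The \emph{guesser} $0$ and the \emph{relays} $1,\dots,H$ see $s$ exactly and choose $a_j\in\{\pm1\}$.
\item For each $1\le j<H$ there are two \emph{key holders}, $k=(j,+)$ and $k=(j,-)$. Key holder $k$ reads $(y_k,y_k',z)$, where $y_k$ and $y_k'$ are conditionally independent signs with means $u/2$ and $v/8$. It chooses $(b_k,b_k')\in\{\pm1\}^2$.
\end{itemize}
Put $\chi_j=(b_{j,+}-b_{j,-})/2$ and $\chi_j'=(b_{j,+}'-b_{j,-}')/2$, and let
\[
q=\frac1{200H},\qquad \mu=\frac{3q}{800H^2},\qquad \nu=\frac\mu{4H},\qquad w_j=1-\frac jH\quad(0\le j\le H).
\]
The three coordinates of the next state are independent signs with respective means
\[
0,\qquad \frac u2,\qquad \frac qH\sum_{j=1}^{H-1}\chi_ja_j.
\]
The common reward is $(2+\tilde r)/4$, where
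\begin{equation}\label{eq:reward}
\tilde r=\frac1{4H}\sum_k(b_ku+b_k'v)+\frac z{100H}\sum_{j=1}^{H-1}w_j\chi_j'a_{j+1}+\mu\,ua_1+\nu\,a_0f(a_1,\dots,a_H).
\end{equation}
Note that $|\tilde r|\le2$.

Every transition probability is at least $1/32$, so $d_\theta\ge1/32$ and $M=32$ is valid. A key holder's sensor is a tensor product of three channels, whose inverses have absolute row sums $2$, $8$ and $1$. So $\kappa=16$ is valid. This proves part 1.

Let $\sigma$ be a history-dependent $cH^{-17}$-NE. We measure values by $\tilde J=\bE\sum_t\gamma^t\tilde r_t$, in which no agent can gain more than $\varepsilon:=4cH^{-17}$. We take $c$ small enough that $\varepsilon\le1$. Each policy is represented as a deterministic function of the agent's readings and an independent private seed.

\subsection{The key holders report their readings}
Call key holder $k$ \emph{faithful} at time $t$ if $b_{k,t}=y_{k,t}$ and $b_{k,t}'=y_{k,t-1}$, where $y_{k,-1}:=y_{k,0}'$. Let $\mathcal I$ consist of its seed and its readings up to time $t$. Under any profile,
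\begin{equation}\label{eq:posterior}
\bE[u_ty_{k,t}\,|\,\mathcal I]=\tfrac12,\qquad \bE[v_ty_{k,t-1}\,|\,\mathcal I]\ge\tfrac1{10}.
\end{equation}
The equality holds because $u_t$ is a fresh fair sign. For $t=0$ the second expectation is $1/8$.

For $t\ge1$, condition first on all seeds, on everything before time $t-1$, on $(v_{t-1},z_{t-1})$, and on $k$'s reading at time $t-1$. The odds that $v_t=y_{k,t-1}$ are then $5/3$. Each value of $z_t$ has conditional probability in $[(1-q)/2,(1+q)/2]$, whatever $v_t$ is. So revealing $z_t$ multiplies the odds by at least $(1-q)/(1+q)$. Revealing $y_{k,t}'$ multiplies them by at least $7/9$, and revealing $y_{k,t}$ leaves them unchanged. The final odds exceed $11/9$, and the conditioning now includes $\mathcal I$. This proves \eqref{eq:posterior}.

Let $\sigma_k^t$ follow $\sigma_k$ before time $t$ and be faithful from time $t$ on. Compare $\sigma_k^t$ with $\sigma_k^{t+1}$, keeping the other agents' policies fixed. They differ only on the $\mathcal I$-measurable event that $\sigma_k$ is unfaithful at time $t$. On that event, acting faithfully has three effects.
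\begin{itemize}
\item By \eqref{eq:posterior}, the conditional mean of the first sum in \eqref{eq:reward} increases by at least $1/(20H)$.
\item The second sum changes by at most $1/(100H)$.
\item The law of the next state changes by at most $q/(2H)$ in total variation. Future play depends on $k$'s action only through that state, and continuation values lie in $[-2H,2H]$. So the continuation value changes by at most $2q=1/(100H)$.
\end{itemize}
The net gain is at least $3/(100H)$, discounted by $\gamma^t$. Summing over $t$ gives the total gain from being always faithful, which is at most $\varepsilon$. Let $p_t$ be the probability under $\sigma$ that some key holder is unfaithful at time $t$. There are fewer than $2H$ key holders, so
\begin{equation}\label{eq:unfaithful}
\sum_t\gamma^tp_t\le67H^2\varepsilon.
\end{equation}

\subsection{Reduction to faithful key holders}
Let $\sigma'$ be any profile that agrees with $\sigma$ on the key holders, and define $p_t'$ for it in the same way. Consider the joint law of the states, the key holders' seeds and their readings up to time $t$. When this law is factored in time order, only the conditional probabilities of $z_1,\dots,z_t$ can differ between $\sigma$ and $\sigma'$. Each of them lies in $[(1-q)/2,(1+q)/2]$. With $\Lambda=(1+q)/(1-q)$, it follows that
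\[
p_t'\le\min\{1,\Lambda^tp_t\}\le\sqrt{\Lambda^tp_t}.
\]
Since $\gamma\Lambda\le1-1/(2H)$, Cauchy--Schwarz and \eqref{eq:unfaithful} give $\sum_t\gamma^tp_t'\le12H^{3/2}\sqrt\varepsilon$.

Let $J^*(\sigma')$ be the value when all key holders are replaced by faithful ones. Coupling the two plays until the first unfaithful action gives
\[
|\tilde J(\sigma')-J^*(\sigma')|\le4H\sum_t\gamma^tp_t'\le48H^{5/2}\sqrt\varepsilon.
\]
This applies to $\sigma$ and to every deviation by an agent in $\{0,\dots,H\}$. So none of these agents can increase $J^*$ by more than
\[
\varepsilon':=97H^{5/2}\sqrt\varepsilon.
\]

\subsection{The relays form a shift register}
Now let the key holders be faithful, and let $\mathcal B$ denote the seeds of agents $0,\dots,H$. Given $\mathcal B$ and $s_0,\dots,s_t$, the actions $a_{j,t}$ are fixed, and the $\chi_{j,t}$ are independent with mean $0$ and variance $3/8$. So $z_{t+1}$ is a fair sign. Consequently the state process is independent of $\mathcal B$, and its law depends neither on the policies nor on $f$. By Bayes' rule,
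\[
\bE[\chi_{j,t}\,|\,\mathcal B,s_0,\dots,s_{t+1}]=\frac{3q}{8H}\,z_{t+1}\,a_{j,t}.
\]
Faithfulness gives $\chi_{j,t+1}'=\chi_{j,t}$. At time $t+1$, the second sum in \eqref{eq:reward} therefore has conditional mean $\mu\sum_{j=1}^{H-1}w_ja_{j,t}a_{j+1,t+1}$. At time $0$ its mean is $0$. The mean of the first sum does not depend on the policies.

Put $x_{j,t}=\bE[a_{j,t}|s_0,\dots,s_t]$ and $x_{j,-1}=0$. Let $x_{1,t}^-=u_t$, and let $x_{j,t}^-=x_{j-1,t-1}$ for $j\ge2$. Let $\bar f$ be the multilinear extension of $f$ to $[-1,1]^H$. The seeds are independent given the states, so
\[
J^*=\text{const}+\bE\sum_t\gamma^t\Big[\mu\sum_{j=1}^Hw_{j-1}x_{j,t}^-x_{j,t}+\nu\,x_{0,t}\,\bar f(x_{1,t},\dots,x_{H,t})\Big].
\]
For each $j$, this equals $\bE\sum_t\gamma^tc_{j,t}x_{j,t}$ plus terms that do not involve agent $j$. Here $c_{0,t}=\nu\bar f$, and for a relay
\[
c_{j,t}=\mu w_{j-1}x_{j,t}^-+\gamma\mu w_j\,\bE[x_{j+1,t+1}|s_0,\dots,s_t]+\nu\,x_{0,t}\,\partial_j\bar f.
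\]
The middle term is absent for $j=H$, and $|\partial_j\bar f|\le1$. Each $c_{j,t}$ is a function of $s_0,\dots,s_t$ that does not depend on agent $j$'s policy. The agent could therefore play $\operatorname{sign}c_{j,t}$, and so
\begin{equation}\label{eq:regret}
\bE\sum_t\gamma^t\big(|c_{j,t}|-c_{j,t}x_{j,t}\big)\le\varepsilon'\qquad(0\le j\le H).
\end{equation}
Every summand here is nonnegative.

For a relay $j$ and a time $t\ge j-1$, call $(j,t)$ \emph{correct} if $x_{j,t}u_{t-j+1}\ge1-1/(4H)$. If $j=1$, or if $(j-1,t-1)$ is correct, then
\[
c_{j,t}\,u_{t-j+1}\ge\mu\Big(w_{j-1}-\frac1{4H}-w_j\Big)-\nu=\frac\mu{2H}.
\]
If in addition $(j,t)$ is not correct, then $|c_{j,t}|-c_{j,t}x_{j,t}\ge\mu/(8H^2)$.

Let $T=H-1$, so that $\gamma^T\ge1/3$. Let $E$ be the event that $(j,T)$ is correct for every relay $j$. Outside $E$, some diagonal $(1,T-j+1),\dots,(j,T)$ has a first incorrect pair, and the preceding bound applies to that pair. Summing \eqref{eq:regret} over the relays gives
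\[
\Pr(E^c)\le24H^3\varepsilon'/\mu.
\]

\subsection{The guesser must know $f$}
Let $U=(u_T,\dots,u_0)$, which is uniform on $\{\pm1\}^H$. On $E$, independent signs with means $x_{1,T},\dots,x_{H,T}$ equal $U$ with probability at least $7/8$. Hence $f(U)\bar f(x_{1,T},\dots,x_{H,T})\ge3/4$ on $E$. The term $t=T$ of \eqref{eq:regret} for the guesser then gives
\[
\bE\big[\mathbf 1_E\,(1-x_{0,T}f(U))\big]\le4\varepsilon'/\nu=16H\varepsilon'/\mu.
\]
Combining this with the bound on $\Pr(E^c)$,
\[
1-\bE[x_{0,T}f(U)]\le64H^3\varepsilon'/\mu=C_0H^{17/2}\sqrt\varepsilon=2C_0\sqrt c,
\]
where $C_0$ is an absolute constant. Choose $c$ so that the right side is at most $1/4$.

Define $\phi(U)=\bE[x_{0,T}|U]\in[-1,1]$. The law of the states is fixed, so $\phi$ is determined by the guesser's policy alone. We have shown that every history-dependent $cH^{-17}$-NE satisfies
\begin{equation}\label{eq:corr}
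\sum_{U\in\{\pm1\}^H}\phi(U)f(U)\ge\tfrac34\,2^H.
\end{equation}

Finally, draw $f$ uniformly at random. A reward query depends on one value of $f$, which we reveal to the algorithm. Condition on the algorithm's randomness and on everything revealed to it. Its output, and hence $\phi$, is now fixed, while the unrevealed values of $f$ are independent fair signs. The revealed values contribute at most $2^{H-2}$ to \eqref{eq:corr}, so the others must contribute at least $2^{H-1}$. By Hoeffding's inequality this has probability at most $\exp(-2^{H-3})$. The same bound therefore holds for the success probability on at least one fixed $f$. \qed

\end{document}
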